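# The Number of Codes That Minimize $d$-Average $b$-Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baer's $d$-average $b$-redundancy assigns a binary prefix coding problem to each pair of parameters $(b,d)$. With $b$ fixed and $d$ running from $0$ to $\infty$, these problems lead from Huffman coding to the minimization of maximal $b$-redundancy. We ask how many different codes one source with $n\ge3$ symbols can need along the way. The worst case depends on the sign of $b$. For $b=0$, Nath's range of problems, it is exactly $n-2$. For each fixed $b>0$, including Campbell's problem, it is $\Omega(n\log n)$ and at most $1+(n-2)^2/4$. For each $b\in(-1,0)$ it is $n^{\Theta(\log n)}$. Thus the number is linear if and only if $b=0$, and polynomial if and only if $b\ge0$. We also show that exchanging finite nonnegative $b$ and $d$ changes the longest codeword length of the bottom-merge code in a predictable direction, by at most a factor of two.

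## I. Introduction

Consider a source with $n\ge3$ symbols and positive probabilities $\mathbf p=(p_1,\dots,p_n)$. We identify a binary prefix code with its vector $\mathbf l$ of codeword lengths, which can be any integer vector satisfying the Kraft inequality $\sum_i2^{-l_i}\le1$. We write $\lg$ for $\log_2$.

Huffman [1] minimized average length, Campbell [2] proposed an exponential average of the lengths, Nath [3] an exponential average of the pointwise redundancies, and Drmota and Szpankowski [4] the largest pointwise redundancy. Baer [5] placed all four objectives in one family, the *$d$-average $b$-redundancy*

$$R_{b,d}(\mathbf p,\mathbf l)=\frac1d\lg\sum_ip_i2^{d(l_i-l_i^\dagger)},\qquad l_i^\dagger=-\frac{\lg p_i}{1+b}+\lg\sum_jp_j^{1/(1+b)} .$$

For each $b\in(-1,\infty]$, the limit $d\to0$ gives Huffman's problem, and the limit $d\to\infty$ gives the maximal $b$-redundancy $\max_i(l_i-l_i^\dagger)$. Nath's problems form the line $b=0$ and Campbell's the line $b=\infty$.

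For one five-symbol source, [5, Fig. 5] divides the parameter plane into regions according to which code is optimal. We ask how many regions a line of constant $b$ can cross in such a picture. Let $N(\mathbf p,b)$ be the least size of a set of codes that contains a minimizer of $R_{b,d}(\mathbf p,\cdot)$ for every $d\in(0,\infty)$. By continuity, such a finite set also solves both limiting problems. Let $N_n(b)$ be the maximum of $N(\mathbf p,b)$ over sources with $n$ symbols. We prove that, for fixed $b$,

$$\begin{array}{ll}
\Omega(n\log n)\le N_n(b)\le1+\lfloor(n-2)^2/4\rfloor&\quad\text{if }0<b\le\infty,\\[2pt]
N_n(b)=n-2&\quad\text{if }b=0,\\[2pt]
N_n(b)=n^{\Theta(\log n)}&\quad\text{if }-1<b<0.
\end{array}$$

We know of no earlier work on this count. Later papers on the family bound its optimal value [6], [7], or determine the optimal Golomb code for a geometric source as a function of the exponent [8]. Parker and Ram [9] order code trees by imbalance and study Huffman's objective on the resulting lattice. Karppa [10] bounds the number of changes of the Huffman tree along one particular family of distributions.

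The closest counting results concern parametric shortest paths. There the upper bound $n^{O(\log n)}$ is due to Gusfield [11], the matching lower bound to Carstensen [12], and its planar version to Gajjar and Radhakrishnan [13]. For $b<0$ we adapt Gusfield's argument and reduce from [13], passing through the coin collector's problem of Larmore and Hirschberg [14]. The obstacle is that an edge weight has a freely chosen value and slope, whereas one probability fixes both for a symbol.

Section II recalls the algorithm and collects elementary facts. Section III treats $b=0$ and the exchange of $b$ and $d$. Sections IV and V treat positive and negative $b$, and Section VI lists what remains open.

## II. Background: Merging by power means

For $d>0$, minimizing $R_{b,d}$ is the same as minimizing the *cost*

$$\sum_ip_i^{\,s}\,2^{dl_i},\qquad s=1+\frac d{1+b}.\tag{1}$$

Scaling $\mathbf p$ does not affect the minimizers, so we allow any positive weights. Every minimizer is *full*, meaning that its Kraft sum is $1$, and there are finitely many full vectors. Consequently, after a sufficiently small change of $\mathbf p$ and $d$, every optimal vector is one that was optimal before.

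Call $d_1,\dots,d_K$ *separated* if no vector is optimal at two of them. In that case $N(\mathbf p,b)\ge K$. A new symbol of sufficiently large weight receives length $1$ at each $d_k$ and leaves the values separated. A lower bound obtained in this way therefore holds for all larger $n$.

The exponential Huffman algorithm [15]–[17] minimizes (1) by repeatedly replacing the two smallest weights $x,x'$ with

$$x\oplus x'=\bigl(2^d(x^s+x'^s)\bigr)^{1/s}=2^y\,\mathcal M_s(x,x'),\qquad y=\frac{1+d}s=\frac{(1+b)(1+d)}{1+b+d},\tag{2}$$

where $\mathcal M_s(x,x')=((x^s+x'^s)/2)^{1/s}$ is the power mean. At $d=0$ this is ordinary addition. Replacing each $p_i$ by $p_i^{1/y}$ turns problem $(b,d)$ into problem $(0,d)$. Every optimal vector results from some way of breaking ties [7, Sec. III], so a run without ties gives the unique optimum.

As $d$ increases from $0$ to $\infty$, the power mean in (2) never decreases, while $y$ moves monotonically from $1$ to $1+b$. The factor $2^y$ thus rises for $b>0$, is constant for $b=0$, and works against the power mean for $b<0$. This accounts for the three cases.

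In this section and the next, index the symbols so that $p_1\le\dots\le p_n$. Let $u_1,\dots,u_{n-1}$ be the weights of the compound items in order of creation. We use *bottom-merge* coding [18], in which ties go to single symbols first and then to lower indices. Since $x\oplus x'>\max(x,x')$, items are consumed in sorted order. If $v_1\le\dots\le v_{2n-1}$ lists all the $p_i$ and $u_k$, then

$$u_k=v_{2k-1}\oplus v_{2k}.$$

Put $g_i=\#\{k:u_k<p_i\}$. Symbol $i$ occupies place $i+g_i$ in this list and is consumed at step

$$\pi_i=\lceil(i+g_i)/2\rceil .$$

The $\pi_i$ determine the code, because the remaining places are filled by the compound items in order, as in the two-queue method [19]. The steps before $\pi_i$ involve only symbols $1,\dots,i-1$. Hence

$$\pi_1=1,\qquad\lceil i/2\rceil\le\pi_i\le i-1\quad(i\ge2).\tag{3}$$

**Lemma 1.** *For fixed $b\ge0$, every $u_k$ is nondecreasing in $d\ge0$. Hence every $g_i$ and every $\pi_i$ is nonincreasing.*

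*Proof.* The rule (2) is nondecreasing in both arguments and, for $b\ge0$, in $d$. The two arguments that produce $u_k$ are the $(2k-1)$th and $2k$th smallest of $p_1,\dots,p_n,u_1,\dots,u_{k-1}$. Induction on $k$ completes the proof. ∎

## III. Codes for $d$th exponential redundancy

When $b=0$, the merged weight lies between $2\min(x,x')$ and $2\max(x,x')$ for every $d$. This confines each symbol to two adjacent places.

**Theorem 1.** *Let $b=0$. As $d$ increases through $[0,\infty)$, each symbol changes its place in the bottom-merge order at most once, moving one place earlier. Moreover, $N_n(0)=n-2$ for all $n\ge3$.*

*Proof.* For $x>0$, let $L(x)$ and $I(x)$ count the symbols and the compound items, respectively, of weight less than $x$. Put $m=L(x/2)+I(x/2)$. If $2k\le m$, then $u_k\le2v_{2k}<x$. If $2k-1>m$, then $u_k\ge2v_{2k-1}\ge x$. Therefore

$$\Bigl|I(x)-\tfrac12L(x/2)-\tfrac12I(x/2)\Bigr|\le\tfrac12 .$$

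The function $J(x)=\sum_{j\ge1}2^{-j}L(2^{-j}x)$ does not depend on $d$, and it satisfies $J(x)=\frac12L(x/2)+\frac12J(x/2)$. Thus

$$|I(x)-J(x)|\le\tfrac12+\tfrac12|I(x/2)-J(x/2)|.$$

Both $I$ and $J$ vanish for small $x$, so $|I(x)-J(x)|<1$ for all $x$. It follows that $g_i=I(p_i)$ is either $\lfloor J(p_i)\rfloor$ or $\lceil J(p_i)\rceil$. With Lemma 1, this proves the first assertion. By (3), $\pi_1,\pi_2,\pi_3$ never change. The code therefore changes at most $n-3$ times, and $N_n(0)\le n-2$.

For the lower bound, start from

$$\bar{\mathbf p}=(2,3,4,5,9,14,23,\dots),\qquad \bar p_i=\bar p_{i-1}+\bar p_{i-2}\quad(i\ge5).$$

At $d=0$ the sorted list is $2,3,4,5,5,9,9,14,14,\dots$. Its only ties are $\bar p_i=u_{i-3}$ for $4\le i\le n$, in places $2i-4$ and $2i-3$.

Keep the first three weights. For $i=4,\dots,n$ in turn, let $p_i$ be the value of $u_{i-3}$ for the source $(p_1,\dots,p_{i-1})$ at $d=i\epsilon$. Then $\mathbf p\to\bar{\mathbf p}$ as $\epsilon\to0$. For small $\epsilon$ and $d\le(n+1)\epsilon$, places $2i-4$ and $2i-3$ still hold $p_i$ and $u_{i-3}$ in some order, and the two items forming $u_{i-3}$ have different weights. These two items precede symbol $i$, so symbols $i,\dots,n$ do not affect $u_{i-3}$. The power mean of unequal numbers increases strictly with its order. By Lemma 1, $u_{i-3}$ is thus strictly increasing in $d$, and it passes $p_i$ exactly at $d=i\epsilon$.

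Take $d=(r+\frac12)\epsilon$ with $3\le r\le n$. There are no ties, so the optimum is unique. Each step $k\ge r$ merges $p_{k+1}$ with $u_{k-1}$. Hence the lengths $1,\dots,n-r$ all occur, and $u_{r-1}$ is the only compound item at depth $n-r$. If $r\ge4$, its children are $u_{r-3}$ and $u_{r-2}$, so the length $n-r+1$ does not occur. If $r=3$, all of $1,\dots,n-1$ occur. These $n-2$ codes have different least missing lengths. ∎

The real-valued solutions of problems $(b,d)$ and $(d,b)$ coincide, and Baer observed that the integer solutions are nearly, but not exactly, symmetric [5]. Theorem 1 limits the discrepancy and gives its direction.

**Corollary 1.** *Let $0\le b<d<\infty$. Let $\lambda'$ and $\lambda$ be the longest codeword lengths of the bottom-merge codes for problems $(b,d)$ and $(d,b)$, respectively. Then $\lambda/2\le\lambda'\le\lambda$, and the factor $2$ cannot be reduced.*

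*Proof.* The two problems have the same $y$. They are therefore problems $(0,d)$ and $(0,b)$ for the weights $p_i^{1/y}$. Let $f'(k)$ and $f(k)$, respectively, count the compound items in the first $2k$ places.

By Theorem 1, in passing from $(0,b)$ to $(0,d)$ no symbol leaves these places, and only a symbol in place $2k+1$ can enter. Hence $f-1\le f'\le f$. Since $f(k)\le\max(k-1,0)$, we obtain $f\circ f\le f'\le f$.

By induction on $j$, the compound items of depth at least $j$ are the first $f^j(n-1)$ created. So $\lambda$ is the least $j$ with $f^j(n-1)=0$, and likewise for $\lambda'$ and $f'$. Both functions are nondecreasing, which gives the inequalities. In the example of Theorem 1, the cases $r=3$ and $r=n$ give $\lambda=n-1$ and $\lambda'=\lceil n/2\rceil$. ∎

## IV. Bounds for positive $b$

For $b>0$ a symbol can move many places. To construct sources in which many of these moves change the code, we use a standard Lagrangian test for optimality. Call $a_i=-\lg p_i$ the *position* of symbol $i$.

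**Lemma 2.** *Let $d>0$, let $R$ be real, and put $\xi_i=R+a_i/y$. If some full vector satisfies $\xi_i\le l_i\le\xi_i+1$ for all $i$, then the optimal vectors are exactly the full vectors that do so.*

*Proof.* Put $\Lambda=(2^d-1)2^{1+(1+d)R}$ and $\psi_i(l)=p_i^s2^{dl}+\Lambda2^{-l}$. On full vectors, $\sum_i\psi_i(l_i)$ is the cost plus $\Lambda$. The difference

$$\psi_i(l+1)-\psi_i(l)=(2^d-1)2^{-l}\bigl(2^{(1+d)l-sa_i}-2^{(1+d)R}\bigr)$$

has the sign of $l-\xi_i$. So the integer minimizers of $\psi_i$ are the integers in $[\xi_i,\xi_i+1]$. ∎

A symbol is *tied* if $\xi_i$ is an integer. It then has a short and a long admissible length, while any other symbol has just one.

We place large blocks of equal symbols at the vertices of a projected hypercube, as in the familiar construction of $n$ points with order $n\log n$ unit distances. Each edge that we use has its own value of $d$, at which its two blocks are tied and trade lengths one symbol at a time.

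**Theorem 2.** *For each fixed $b\in(0,\infty]$, we have $N_n(b)=\Omega(n\log n)$ and $N_n(b)\le1+\lfloor(n-2)^2/4\rfloor$.*

*Proof.* By Lemma 1 and (3), the bottom-merge code changes at most $\sum_{i=2}^n(\lfloor i/2\rfloor-1)=\lfloor(n-2)^2/4\rfloor$ times. This is the upper bound. The lower bound takes four steps.

*1) The source.* Fix $y_0\in(1,1+b)$ and $\delta\in(0,1)$ with $1+\delta<y_0$. Let $D$ be a sufficiently large integer, and put $h=2^{3D}$, $\mu=5D$ and $M=2^\mu$. Given integers $k_1,\dots,k_D\in[h,(1+\delta)h]$, define, for $S\subseteq\{1,\dots,D\}$,

$$A_S=hy_0\prod_{t\in S}(1+1/k_t)\ \in\ [hy_0,\ hy_0e^{D/h}].$$

An *edge* is a pair $v=(S,t)$ with $|S|$ even and $t\notin S$. There are $D2^{D-2}$ edges. For each, put

$$S^+=S\cup\{t\},\qquad y_v=A_S/k_t\in(1,1+b),\qquad a(v,i)=(k_t+i)y_v .$$

Then $a(v,0)=A_S$ and $a(v,1)=A_{S^+}$. Choose the $k_t$ so that, for all integers $|i|,|i'|\le13D$,

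- (a) $a(v,i)=A_{S'}$ only if $S'\in\{S,S^+\}$;
- (b) $a(v,i)=a(v',i')$ with $i'<0$ only if $(v,i)=(v',i')$.

To see that this is possible, note that by unique factorization each excluded equality is a nontrivial polynomial equation of degree at most $D$ in the variables $1/k_t$. The product of these polynomials has degree $O(D^54^D)$. This is less than the number of values available to each variable, so the product is nonzero for some choice.

The source consists of:

- a *block* of $M$ symbols at position $A_S$, for every subset $S$;
- a *chain* for every edge $v=(S,t)$, with one symbol at $a(v,i)$ for each integer $-k_t<i<-\mu$;
- a *head* of $3\cdot4^D$ symbols at position $0$;
- $z$ *fillers* at position $(h-1/\sqrt2)y_0$, where $0\le z<2M$ is chosen below.

It has at most $2^{6D+1}$ symbols.

*2) The tied symbols.* Fix an edge $v=(S,t)$ and take the $d$ for which $y=y_v$. In Lemma 2 let $R=2D+1$, and put $\ell=R+k_t$. Call $\xi-\ell=k_t(a/A_S-1)$ the *offset* of a symbol at position $a$.

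Block offsets lie in $(-3D,3D)$. By (a), the only tied blocks are $S$ and $S^+$, with offsets $0$ and $1$. The fillers have an irrational offset in $(-3D,0)$. A chain symbol at $a(v',i')$ has offset at most

$$h\bigl(e^{(2D+i')/(2h)}-1\bigr).$$

This bound is negative, and it is less than $-\mu$ when $i'<-13D$. By (b), every tied chain symbol therefore has offset at most $-\mu-1$. The head is tied, with offset $-k_t$.

*3) The optimal vectors.* First give every symbol its longest admissible length $\lfloor\xi\rfloor+1$. The head contributes $3/4$ to the Kraft sum. Each chain contributes a geometric tail of size $O(2^{-R})$, since $y_{v'}/y_v\ge1/3$. Blocks and fillers have lengths above $h-3D$. The Kraft sum is thus $3/4+o(1)$, leaving a positive deficit smaller than $1/4$.

Measure Kraft sums in units of $2^{-\ell-1}$. A symbol with offset $i$ contributes $2^{-\lfloor i\rfloor}$ units. Each symbol of negative offset and each whole block contributes an integer, so the deficit is an integer. Let $r\in[0,2M)$ be its residue modulo $2M$, and call $v$ *good* if $M/2\le r<M$.

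One filler contributes a power of two that divides $M/2$. Each edge is therefore good for exactly a quarter of the values of $z$. Fix $z$ so that at least $D2^{D-4}$ edges are good.

Shortening a tied symbol with offset $i$ adds $2^{-i}$ units. Tied symbols outside the blocks add multiples of $2M$. The head and the chain of $v$ can add any such multiple up to the deficit, by binary expansion. Blocks $S$ and $S^+$ together can add at most $3M/2$. Hence, if $v$ is good, Lemma 2 applies and these two blocks must add exactly $r$. The optimal vectors shorten $c$ symbols of block $S$ and $2(r-c)$ symbols of block $S^+$, where $r-M/2\le c\le r$. Every other block has constant length.

*4) Breaking the ties.* For each $S$ of even size, move the $j$th symbol of block $S$ to $A_S+\eta j$, for $1\le j\le M$. For a good edge $v$ and an integer $c$ with $r-M/2<c<r$, take the $d$ for which

$$y=y_v-\eta(c+\tfrac12).$$

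If $\eta>0$ is small enough, every optimal vector is among those of step 3.

Lengthening the $j$th symbol of $S$ while shortening two symbols of $S^+$ preserves the Kraft sum. It changes the cost by

$$(2^d-1)2^{d\ell}\bigl(2^{-s(A_S+\eta j)}-2^{1+d-sA_{S^+}}\bigr),$$

which has the sign of $y_v-\eta j-y=\eta(c+\frac12-j)$. If more than $c$ symbols of $S$ are short, one of them has $j>c$, and this exchange lowers the cost. If fewer than $c$ are short, a long one has $j\le c$, and the reverse exchange lowers the cost. In both cases the two symbols needed in $S^+$ exist, because $r-M/2<c<r$.

So exactly $c$ symbols of $S$ are short, and $S$ and $S^+$ are the only blocks containing two different lengths. An optimal vector thus determines $(v,c)$. We have found at least $D2^{D-4}(M/2-1)\ge D2^{6D-6}$ separated values for a source with at most $2^{6D+1}$ symbols. ∎

## V. Bounds for negative $b$

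Fix $b\in(-1,0)$ and put $\kappa=1+b$, so that $d=\kappa(s-1)$. We first show that, for large $d$, the coding problem contains a parametric form of the coin collector's problem [14].

A *coin* has an integer *row* $j\ge0$ and a real *exponent* $\alpha$. Its denomination is $2^{-j}$, and its price at parameter $\sigma>0$ is

$$\gamma(\sigma)=2^{\sigma\alpha-\kappa j}.\tag{4}$$

Given a positive integer $P$, a *payment* is a set of coins whose denominations total exactly $P$.

**Lemma 3.** *Suppose that $C$ coins in rows $0,\dots,J$ admit a payment, and that no payment is cheapest at two of $\sigma_1,\dots,\sigma_K$. Then some source with $O(C+J)$ symbols has $K$ separated values of $d$. These values can be taken arbitrarily large.*

*Proof.* Add $O(C+J)$ coins so that the total denomination $T$ satisfies $T-P/2=2^L$ for an integer $L\ge0$. Give them exponents so large that they occur in no cheapest payment at any $\sigma_k$. For coin $i$, create a symbol with $\lg p_i=\eta\alpha_i-\kappa j_i$, and write its length as $l_i=L+j_i+e_i$. The vector $\mathbf l$ is full exactly when

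$$\sum_i2^{-j_i}(2-2^{1-e_i})=P.\tag{5}$$

In particular, full vectors with all $e_i\in\{0,1\}$ correspond to the payments $\{i:e_i=1\}$.

Choose $d$ so that $s=\sigma_k/\eta$. Then $p_i^s2^{dj_i}=\gamma_i(\sigma_k)$. Up to an increasing affine transformation, the cost is

$$\sum_i\gamma_i(\sigma_k)\,\frac{2^{de_i}-1}{2^d-1}.$$

As $\eta\downarrow0$, we have $d\to\infty$. The sum tends to infinity if some $e_i\ge2$, and otherwise to the price of the set $\{i:e_i=1\}$.

Suppose that all $e_i\le1$ and some $e_i<0$. By (5), this set has denomination greater than $P$. Take its coins in order of decreasing denomination. Both $P$ and the running total are always multiples of the next coin, so the total reaches $P$ exactly. A proper subset is thus a strictly cheaper payment. For small $\eta$, every optimal vector therefore corresponds to a cheapest payment at $\sigma_k$. ∎

We use the following result of Gajjar and Radhakrishnan [13, Theorem 1 and its proof]. There are planar directed graphs with $V$ vertices, drawn with all edges running from left to right, whose edge weights are affine in a parameter $x$, and for which $V^{\Omega(\log V)}$ values of $x$ have different unique shortest source–sink paths.

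As they note, the bound carries over to grids. We need the $m\times m$ grid with edges directed east and north, so we give the embedding. Discard whatever lies on no source–sink path, and sweep a vertical line across the drawing. The edges it meets form an ordered list of wires. Passing a vertex amounts to some merges of adjacent wires followed by some splits. Keep the wires at consecutive points of an antidiagonal of the grid. A merge or split then takes one step, in which the wires on one side go east and those on the other go north. Extra steps, in which all wires go east, carry the original weights. A path of weight zero leads on to the far corner, and unused edges receive a prohibitive constant weight.

Thus the $m\times m$ directed grid has affine edge weights for which $K=m^{\Omega(\log m)}$ values $x_1,\dots,x_K$ have different unique shortest corner-to-corner paths.

**Theorem 3.** *For each $b\in(-1,0)$, we have $N_n(b)=n^{\Theta(\log n)}$.*

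*Proof.* Steps 1–3 give the lower bound. They construct coins whose cheapest payments are the grid paths, all with the same price and the same derivative at $\sigma=1$, and then insert the edge weights as a perturbation. Step 4 gives the upper bound.

*1) Equal prices.* The pattern of ties is modeled on a geometric source at the transition between two Golomb codes [20]. Let $q>1$, to be chosen in step 2, and put $\rho=q^2$. For $0\le j\le6m-3$, let $\nu_j=\rho$ if $3\mid j$, and $\nu_j=1/q$ otherwise. Define

$$W_0=1,\qquad W_{j+1}(1+\nu_{j+1})=W_j\nu_j.\tag{6}$$

Row $j$ contains coins $(j,c)$ for $1\le c\le m+1$. Choose the exponent of $(j,c)$ so that its price at $\sigma=1$ is $W_j\rho^c$. Let $P=2m$.

At $\sigma=1$, a cheapest payment takes an initial segment $1,\dots,c_j$ of each row. Its price is an increasing affine function of $\sum_jW_j\rho^{c_j}$. Define integers $z_0=m$ and $z_{j+1}=2z_j-c_j$. The total denomination is $2m$ exactly when $z_{6m-2}=0$. With $\delta_j=z_j-z_{j+1}$,

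$$\rho^{c_j}-(1+\nu_j)\rho^{z_j}+\nu_j\rho^{z_{j+1}}=\rho^{z_{j+1}}(\rho^{\delta_j}-1)(\rho^{\delta_j}-\nu_j)\ge0,$$

because no integer power of $\rho$ lies strictly between $1$ and $\nu_j$. Multiply by $W_j$ and sum over $j$. By (6), the second and third terms on the left telescope to a constant. Hence $\sum_jW_j\rho^{c_j}$ is at least a fixed number, with equality exactly when $\delta_j\in\{0,1\}$ for $3\mid j$ and $\delta_j=0$ otherwise.

All such sequences from $m$ to $0$ satisfy $0\le c_j\le m+1$. They are therefore exactly the cheapest payments. Put $t_r=z_{3r}$ for $r<2m$, and $t_{2m}=0$. The cheapest payments then correspond to the *staircases*

$$m=t_0,\ t_1,\ \dots,\ t_{2m}=0,\qquad t_r-t_{r+1}\in\{0,1\},$$

which are the corner-to-corner paths of the grid.

*2) Equal derivatives.* Every staircase is obtained from the lowest one by *flips*. A flip raises one $t_r$ from $c-1$ to $c$, moving the path across one cell. It returns coin $(3r-3,c+1)$ and takes the coins

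$$(3r-2,c),\quad(3r-1,c),\quad(3r,c),\quad(3r,c+1).$$

These lie $(h_1,\dots,h_4)=(1,2,3,3)$ rows beyond the returned coin. By (6), their prices at $\sigma=1$, relative to that coin, are

$$(\phi_1,\dots,\phi_4)=\left(\frac q{1+q},\ \frac q{(1+q)^2},\ \frac1{(1+q)^2(1+q^2)},\ \frac{q^2}{(1+q)^2(1+q^2)}\right),$$

and these sum to $1$. By (4), the derivative of a price is $\gamma\alpha\ln2$, and the exponent of the $k$th coin taken exceeds that of the returned coin by $\lg\phi_k+\kappa h_k$. A flip therefore changes the derivative of the total price at $\sigma=1$ by a positive multiple of

$$F(q)=\sum_{k=1}^4\phi_k(\lg\phi_k+\kappa h_k).$$

Now $F(1)=\frac74(\kappa-1)<0$, while $F(q)\to\kappa>0$ as $q\to\infty$. This is where $-1<b<0$ is needed. Choose $q>1$ with $F(q)=0$. All staircases then have the same price and the same derivative at $\sigma=1$.

*3) Inserting the weights.* The change in a path's weight under a flip depends only on the cell crossed. Up to a term common to all paths, the weight of a path is therefore

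$$w(x)=\sum_{(r,c):\,t_r\ge c}(G_{r,c}+H_{r,c}x)$$

for suitable real $G_{r,c}$ and $H_{r,c}$, where $1\le r<2m$ and $1\le c\le m$.

A staircase contains both coins $(3r-2,c)$ and $(3r-1,c)$ if $t_r\ge c$, and neither otherwise. Their exponents $\alpha,\alpha'$ satisfy

$$\alpha'-\alpha=\kappa-\lg(1+q)<0.$$

Let $\gamma,\gamma'$ be their prices at $\sigma=1$. The map taking $(\alpha,\alpha')$ to the joint price of the pair and its derivative at $\sigma=1$ has Jacobian determinant $(\ln2)^3\gamma\gamma'(\alpha'-\alpha)\ne0$. By the inverse function theorem, for small $\epsilon$ we can change the two exponents by $O(\epsilon)$ so that the joint price changes by exactly $\epsilon^3G_{r,c}$ and its derivative by exactly $\epsilon H_{r,c}$. The pairs are disjoint, so we can do this for all $(r,c)$ at once.

By Taylor's theorem, the price of a staircase at $\sigma=1+\epsilon^2x_k$ is now

$$(\text{a term common to all staircases})+\epsilon^3w(x_k)+O(\epsilon^4).$$

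For small $\epsilon$, payments that are not staircases remain more expensive. The unique cheapest payment is then the shortest path at $x_k$. There are $O(m^2)$ coins, so Lemma 3 gives $N_n(b)=n^{\Omega(\log n)}$.

*4) The upper bound.* We follow the halving argument of Gusfield [11], as presented in [13]. Order the symbols by nonincreasing probability. Some optimal vector is then nondecreasing.

Form a layered graph on the triples $(j,i,k)\in\{0,\dots,n\}^3$. Such a triple means that $i$ symbols have length at most $j$ and that $k$ nodes at depth $j$ are internal. For $i'\ge i$, join $(j,i,k)$ to $(j+1,i',2k-i'+i)$, whenever this is a vertex, with cost $2^{d(j+1)}\sum_{i<r\le i'}p_r^s$. Paths from $(0,0,1)$ to $(n,n,0)$ correspond to nondecreasing full vectors, with cost (1).

Each path cost is a linear combination of the same $n^2$ exponential functions of $d$. By Rolle's theorem, two path costs are either identical or agree at fewer than $n^2$ points.

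Let $B=(n+1)^2$ be the size of a layer. Let $Q(h)$ be the largest number of intervals of $d$ needed, over connected pairs of vertices at most $h$ layers apart, so that one path between the pair is shortest throughout each interval. Then $Q(1)=1$. For a pair at most $2h$ layers apart, split the paths at a middle layer. The at most $2B$ subproblems have a common refinement with at most $2BQ(h)$ intervals. On each of these, at most $B$ paths compete, and their crossings create at most $B^2n^2$ subintervals. Thus $Q(2h)\le2B^3n^2Q(h)$, and $N_n(b)\le Q(n)=n^{O(\log n)}$. ∎

Although each line of constant $b>0$ needs at most quadratically many codes, these lines together can need far more.

**Corollary 2.** *There are sources with $n$ symbols for which $n^{\Omega(\log n)}$ codes are needed to solve all problems with $b>0$ and $d>0$.*

*Proof.* Take the source of Theorem 3 for $b=-1/2$, with all separated values $d_k>1$. There $s=1+2d_k$. Squaring the weights and halving $s$ leaves (1) unchanged. The new value $s=d_k+\frac12$ corresponds to $b=1/(2d_k-1)>0$. ∎

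## VI. Conclusion

Every line of constant $b$ joins Huffman's problem to a minimax problem, and one algorithm solves every problem on every such line. Yet the worst-case number of solutions is linear only on Nath's line. It is superlinear but polynomial on one side of that line, and superpolynomial on the other.

Three questions remain open. For $b>0$ we have not determined the order of $N_n(b)$ between $n\log n$ and $n^2$. For the whole quadrant we have no upper bound matching Corollary 2, since our count of crossings is one-dimensional. Finally, we have not treated $d<0$. There a compound item can be lighter than one of its parts, so the counting argument of Theorem 1 does not apply.
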